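# The Computational Power of Reservoirs at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Contractive echo state networks can only solve tasks that depend on a bounded suffix of the input. Paaßen, Schulz, Stewart, and Hammer overcame this limit with an external memory and left open what reservoirs can do on their own once the contraction constant reaches one. We answer this question for networks with bounded states, a continuous output function, and exact arithmetic, and for every non-affine activation with Lipschitz constant one. If the recurrent matrix has spectral norm at most one, exactly three classes of languages occur. Activations such as tanh yield the definite languages. Activations such as ReLU yield precisely the regular languages in AC⁰, which include all star-free languages but not parity. Activations such as the absolute value yield precisely the regular languages. The class depends only on how many of the slopes +1 and −1 the activation attains on an interval. Under any norm bound above one, each of these activations suffices for all regular languages. Our results also determine the languages of orthogonal ReLU networks with bounded states.

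## 1 Introduction

Echo state networks are usually made contractive, so that old inputs wash out (Jaeger, 2001). As a consequence, they cannot recognize even the language $ab^*$. This observation motivated the reservoir memory machine of Paaßen et al. (2022), whose external memory lets it simulate every Moore machine. The same authors note that their negative result needs a contraction constant $C<1$, and they ask whether reservoirs at the edge of chaos, $C\geq 1$, are more capable.

The boundary case $C=1$ matters beyond reservoir computing. Orthogonal and unitary recurrent networks are placed there by design, because it is the largest spectral norm that rules out exploding gradients (Arjovsky et al., 2016). Such a network can hold a value forever but can never amplify a difference between two states. This breaks the usual simulations of automata: if a neuron holds a value through a self-connection of weight one, no other neuron may be connected to it.

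In this work, we determine what remains possible. For networks with bounded states and a continuous output function, with recurrent matrix $W$ and a non-affine activation of Lipschitz constant one, the recognizable languages are as follows.

| Slopes ±1 attained on an interval | Examples | $\Vert W\Vert\le C<1$ | $\Vert W\Vert\le 1$ | $\Vert W\Vert\le C$, any $C>1$ |
|---|---|---|---|---|
| neither | tanh, softplus, sine | definite | **definite** | at least all regular |
| exactly one | ReLU, leaky ReLU, ELU, hard tanh | definite | **regular and in AC⁰** | at least all regular |
| both | absolute value, triangle wave | definite | **regular** | at least all regular |

The contractive column and the entry for tanh at norm one are essentially known. Our contributions are:

- a rigidity argument, which shows that networks of norm one cannot count events modulo any number unless the activation attains both slopes,
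- a matching simulation of automata, in which every stored value is destroyed when it is read, and
- a simulation of all Moore machines with norm arbitrarily close to one.

For tanh, ReLU, and the absolute value, the appendix shows that the classification at $C=1$ also holds under the weaker condition on the state map used by Paaßen et al. For ReLU with a piecewise affine output function, the restriction on regular languages holds even if the states are unbounded.

## 2 Background and Related Work

### 2.1 Recurrent Neural Networks

Let $\Sigma$ be a finite alphabet, whose letters we identify with their one-hot codes. A *network* with $n$ neurons is a tuple $(U,W,b,\sigma,h_0,g)$ with dynamics

$$h_t=f_{x_t}(h_{t-1}),\qquad f_x(h)=\sigma(Ux+Wh+b),$$

and a continuous output function $g:\mathbb R^n\to\mathbb R$. The activation $\sigma$ acts on each coordinate. We write $h(w)$ for the state after the word $w$ and call such states *reachable*. Vectors carry the Euclidean norm and matrices the spectral norm.

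Throughout, $\sigma$ is not affine and its smallest Lipschitz constant is one. The latter is a normalization, since any other constant can be moved into $W$.

**Definition 1 (Solving a task).** A *task* is a function $F:\Sigma^*\to\Gamma=\{1,\dots,K\}$. A network *solves* $F$ if its set of reachable states is bounded and $g(h(w))=F(w)$ for all $w\in\Sigma^*$.

Languages are the tasks with $K=2$. The definition covers thresholding a continuous score with a positive margin, because such a score can be clipped.

**Definition 2 (Gain and type).** The *gain* of a network is $\Vert W\Vert$. A network is *nonexpansive* if $\Vert f_x(h)-f_x(h')\Vert\le\Vert h-h'\Vert$ for all $x\in\Sigma$ and $h,h'\in\mathbb R^n$. The *type* of $\sigma$ is the number of values $s\in\{+1,-1\}$ such that $\sigma$ is affine with slope $s$ on some interval of positive length.

Networks of gain at most one are nonexpansive. Monotone activations have type 0 or 1. Note that $|\sigma(z)-\sigma(z')|=|z-z'|$ forces $\sigma$ to have constant slope $\pm1$ between $z$ and $z'$.

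We use one result from approximation theory. For continuous, non-polynomial $\sigma$, networks with one hidden layer are dense in the continuous functions on any compact set (Leshno et al., 1993). Our activations are not polynomials, and a dense subspace of a finite-dimensional space is the whole space. This gives the following fact.

**Interpolation.** Every function from a finite subset of $\mathbb R^p$ to $\mathbb R^q$ has the form $v\mapsto A\sigma(Bv+c)$.

### 2.2 Finite State Machines

A *Moore machine* $(Q,\Sigma,\Gamma,\delta,q_0,\rho)$ has a finite state set $Q$. Each word $w$ induces a map $\delta_w:Q\to Q$, and the machine computes the task $w\mapsto\rho(\delta_w(q_0))$. Such tasks are called *regular*. Each has a minimal machine, in which all states are reachable and any two states are distinguished by some suffix.

A task is *definite* if, for some $\tau$, its value on words of length at least $\tau$ depends only on their last $\tau$ letters.

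A regular task is *quasi-aperiodic* if, in its minimal machine, none of the sets

$$S_t=\{\delta_w : |w|=t\},\qquad t\ge1,$$

contains a nontrivial group under composition. Intuitively, the machine may count time steps modulo a constant, but it may not count events in this way.

Barrington et al. (1992) proved that a regular language is quasi-aperiodic if and only if it lies in AC⁰, the class of languages with circuits of constant depth, polynomial size, and unbounded fan-in. Equivalently, it is definable in first-order logic with order and with predicates for positions modulo constants. All star-free languages are of this kind. Our proofs only use the definition via $S_t$.

### 2.3 Constrained Networks and Formal Languages

Hammer and Tiňo (2003) related contractive networks to definite memory machines. Bertschinger and Natschläger (2004) studied computation near the transition to chaos in random networks. We follow Paaßen et al. (2022) in locating this edge by a worst-case constant. Mayer (2017) showed that the echo state property can persist at gain one for activations like tanh.

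Emami et al. (2019) showed that every contractive ReLU network has an equivalent unitary one, and we reuse their dilation trick. For feed-forward networks with norm constraints, Anil et al. (2019) observed that monotone activations can preserve gradient norms only by acting linearly, whereas the absolute value is not restricted in this way. Lemma 2 below is a recurrent form of their observation.

Star-free languages also arise from constraints on signs. Knorozova and Ronca (2024) obtain them for cascades with positive recurrent weights, and Sarrof et al. (2024) for state space models with nonnegative gates. Grazzi et al. (2025) show that negative eigenvalues enable parity. Nowak et al. (2026) give a general algebraic view of recurrent models. In the cascade constructions, later components read earlier ones without disturbing them, which the norm bound in our setting does not permit.

Our replacement for these cascades is a form of Zeiger's (1967) holonomy decomposition; see also Eilenberg (1976). We prove the version that we need. The new step is to exploit that its reads can be made destructive and to realize such reads at gain one.

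### 2.4 Basic Limits of Nonexpansive Networks

The following compactness argument goes back to Rabin (1963); compare Casey (1996).

**Lemma 1.** *Let a nonexpansive network solve $F$.*

*a) There is $\gamma>0$ such that $\Vert h(u)-h(u')\Vert\ge\gamma$ whenever $F(uv)\neq F(u'v)$ for some word $v$. In particular, $F$ is regular.*

*b) If every $f_x$ strictly decreases the distance between any two distinct points, then $F$ is definite.*

*Proof.* The closure $X$ of the reachable set is compact and invariant under all $f_x$. By uniform continuity of $g$ on $X$, there is $\gamma>0$ such that reachable states at distance below $\gamma$ have the same output. Such states stay at distance below $\gamma$ under any suffix, which proves the inequality in a). A bounded set contains only finitely many points with mutual distances at least $\gamma$. Hence $F$ has finitely many Myhill–Nerode classes and is regular.

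For b), the pairs in $X$ at distance at least $\gamma$ form a compact set. On this set, every $f_x$ shrinks distances by a uniform factor $c<1$. If $c^\tau\operatorname{diam}X<\gamma$, then every word of length $\tau$ brings any two reachable states closer than $\gamma$. ∎

## 3 Method

We first prove the upper bound for activations of type 1. We then decompose Moore machines into slots that are read destructively and implement these slots at gain one. Finally, we treat gains above one and combine the results.

### 3.1 Rigidity

When two states receive the same input, we denote their difference after $t$ steps by $d_t$. In a nonexpansive network, $\Vert d_t\Vert$ never increases. Rigidity says that a difference which hardly shrinks evolves by a linear law that does not depend on the input.

**Definition 3 (Rigid network).** A nonexpansive network with $n$ neurons is *rigid* if there is a matrix $P$ with the following property. For every $\eta>0$ there is $\theta>0$ such that, for any two reachable states and any word of length $n+1$,

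$$\Vert d_0\Vert^2-\Vert d_{n+1}\Vert^2\le\theta\quad\Longrightarrow\quad\Vert d_1-Pd_0\Vert\le\eta .$$

The look-ahead of $n$ further steps is only needed in the appendix.

**Lemma 2.** *A network with gain at most one, bounded reachable states, and an activation of type 1 is rigid.*

*Proof.* Let $s\in\{+1,-1\}$ be the slope attained by $\sigma$, and set $P=sW$. Suppose that the property fails for some $\eta$. By compactness, there are two states in the closure of the reachable set and a letter such that $\Vert d_1\Vert=\Vert d_0\Vert$ and $\Vert d_1-Pd_0\Vert\ge\eta$.

We have $|(d_1)_i|\le|(Wd_0)_i|$ for all $i$, and $\Vert Wd_0\Vert\le\Vert d_0\Vert$. So equality holds in every coordinate. Wherever the two arguments of $\sigma$ differ, $\sigma$ thus has constant slope $\pm1$ between them, and this slope must be $s$. Hence $d_1=Pd_0$, a contradiction. ∎

Next, we show that the effects of suitably spaced input events simply add up. Many small deviations from the linear law could accumulate over a long word, so the order in which we choose the parameters matters.

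**Lemma 3.** *Consider a rigid network, whose states need not be bounded. Let $u$ be a word, let $y_0,y_1$ be nonempty words of equal length, and let $J\in\mathbb N$ and $\eta>0$. Then there are words $z_1,\dots,z_{J-1}\in\{y_0,y_1\}^*$ and an affine map $A:\mathbb R^J\to\mathbb R^n$ such that the words*

$$w(\omega)=u\,y_{\omega_1}z_1\,y_{\omega_2}z_2\cdots z_{J-1}\,y_{\omega_J}$$

*satisfy $\Vert h(w(\omega))-A(\omega)\Vert\le\eta$ for all $\omega\in\{0,1\}^J$.*

*Proof.* Call $y_0$ and $y_1$ *blocks*, and follow the $2^J$ runs in parallel. Exchanging one block changes all later states by at most $\kappa=|y_0|\max_{x,x'}\Vert U(x-x')\Vert$. Define the *energy* at a given time as the sum of the squared distances over all pairs of runs. It never exceeds $E=4^JJ^2\kappa^2$. While all runs read the same letters, no term of this sum increases.

Set $\eta'=\eta/(2J^2)$. For $j=J-1,\dots,1$, in this order, choose an integer

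$$N_j\ge n+J+\sum_{j<i<J}N_iE/\theta_i,$$

and then choose $\theta_j>0$ with the following property. If $t\le N_j|y_0|$ and the squared distance of two reachable states drops by at most $\theta_j$ along a word of length $t+n$, then

$$\Vert d_t-P^td_0\Vert\le\eta'. \tag{1}$$

Such a $\theta_j$ exists by applying Definition 3 at the times $0,\dots,t-1$.

Now construct $z_1,\dots,z_{J-1}$ from left to right. Start with $z_j$ empty. As long as some word of at most $N_j$ blocks, given to all runs, lowers the energy by more than $\theta_j$, append it to $z_j$. This happens at most $E/\theta_j$ times, so $z_j$ has at most $N_jE/\theta_j$ blocks. Consequently, at most $N_j-n$ blocks follow $z_j$ in $w(\omega)$.

Write $H(\omega)=h(w(\omega))$, and let $\partial_jH(\omega)$ be the change in $H$ when $\omega_j$ is switched from 0 to 1. The two runs involved read the same word after $z_j$. Even if we extend this word by $n$ blocks, their squared distance drops by at most $\theta_j$ along it. By (1), $\partial_jH(\omega)$ lies within $\eta'$ of $P^td$. Here, $d$ is the difference of the two runs after $z_j$, and $t$ is the remaining length of $w(\omega)$. Neither depends on $\omega_k$ for $k>j$.

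It follows that $\Vert\partial_k\partial_jH\Vert\le2\eta'$ for $j<k$, and by symmetry for all $j\ne k$. Hence $\Vert\partial_jH(\omega)-\partial_jH(0)\Vert\le2J\eta'$ for all $\omega$. The map $A(\omega)=H(0)+\sum_j\omega_j\partial_jH(0)$ is therefore within $2J^2\eta'=\eta$ of $H$. ∎

**Theorem 1.** *Every task solved by a rigid network is quasi-aperiodic.*

*Proof.* By Lemma 1, the task is regular. Suppose that some $S_t$ of its minimal machine contains a nontrivial group. Let $y_0,y_1\in\Sigma^t$ induce the neutral element and some other element. Then $\delta_{y_0}$ fixes every state in its image, and $\delta_{y_1}$ permutes this image nontrivially. So there are distinct states $p_0,\dots,p_{k-1}$ with $k\ge2$ and

$$\delta_{y_0}(p_i)=p_i,\qquad\delta_{y_1}(p_i)=p_{i+1\bmod k}. \tag{2}$$

Let $u$ lead from the start state to $p_0$. Apply Lemma 3 with $\eta=\gamma/4$, where $\gamma$ comes from Lemma 1.

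By (2), switching one coordinate of $\omega$ changes the machine state after $w(\omega)$. It therefore moves the network state by at least $\gamma$. So the edge vectors $a_1,\dots,a_J$ of the parallelepiped $A([0,1]^J)$ have length at least $\gamma/2$.

The mean of $\Vert\sum_j\pm a_j\Vert^2$ over all signs equals $\sum_j\Vert a_j\Vert^2$. Hence some diagonal has length at least $\gamma\sqrt J/2$, and two reachable states have distance at least $\gamma(\sqrt J-1)/2$. As $J$ is arbitrary, this contradicts boundedness. ∎

### 3.2 Slot Machines

We now turn to the converse. The following model captures the memory accesses that we can afford at gain one.

**Definition 4 (Slot machine).** A *slot machine* has finitely many slots in a fixed order, each holding one of finitely many contents. It executes a command by visiting the slots in order and performing one of three actions on each:

- *keep* the content, without reading it,
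- *open* the slot, which reads the old content and overwrites it, or
- *permute*, which applies a permutation of the possible contents, without reading.

The action at a slot, including the new content or the permutation, may depend only on the command and on the contents read from *earlier* slots during this execution.

Let $M$ be a monoid of maps on a finite set $Q$. The machine *tracks* $M$ if its commands are the elements of $M$ and there is a set of valid configurations, closed under all commands, with a surjection $\pi$ onto $Q$ such that $\pi(s\cdot a)=s(\pi(a))$. Here, $s\cdot a$ is the result of executing $s$ on the configuration $a$.

In particular, what is read from a slot cannot be written back to it during the same execution. Information only moves toward later slots.

**Lemma 4.** *Every monoid $M$ of maps on a finite set $Q$ is tracked by a slot machine. If no element of $M$ permutes a subset of $Q$ nontrivially, the permute action is not needed.*

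*Proof.* For $B,B'\subseteq Q$, an *$M$-map* from $B$ to $B'$ is the restriction of an element of $M$ that sends $B$ into $B'$. Call $B$ and $B'$ equivalent if there are bijective $M$-maps $\varphi:B\to B'$ and $\chi:B'\to B$. In that case, $\varphi^{-1}$ is an $M$-map as well, because $\varphi^{-1}=(\chi\varphi)^{k-1}\chi$, where $k$ is the order of the permutation $\chi\varphi$. Fix a representative of each equivalence class.

*Slots.* There is one slot for each representative $R$ with $|R|\ge2$. It is either empty or holds an injective $M$-map into $R$ from a representative of size $|R|-1$.

Larger sets come first in the order. Among sets of equal size, we place $R$ before $R'\ne R$ whenever there is a bijective $M$-map from $R$ to $R'$. This is possible because distinct representatives are inequivalent.

*Configurations.* Let $L=|Q|$. A valid configuration consists of representatives $R_0=Q,R_1,\dots,R_{L-1}$ with $|R_i|=L-i$, where slot $R_{i-1}$ holds a map $\varphi_i:R_i\to R_{i-1}$ and all other slots are empty. The map $\pi$ returns the single element in the image of $\varphi_1\cdots\varphi_{L-1}$.

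To encode a given state $q$, choose a set of size $L-1$ that contains $q$, let $\varphi_1$ be a bijective $M$-map from its representative onto it, and continue with $\varphi_1^{-1}(q)\in R_1$. Thus $\pi$ is onto.

*Execution.* A command $s$ is executed in stages $i=1,\dots,L-1$. At the start of stage $i$, new maps $\varphi'_1,\dots,\varphi'_{i-1}$ have been written. The command and the contents read so far determine $R=R_{i-1}$, a representative $R'$ of the same size, and an $M$-map $\kappa:R\to R'$ with

$$s\,\varphi_1\cdots\varphi_{i-1}=\varphi'_1\cdots\varphi'_{i-1}\,\kappa . \tag{3}$$

Initially, $R=R'=Q$ and $\kappa=s$. There are three cases.

1. *$\kappa$ is bijective and $R=R'$.* Permute the content of slot $R$ by $\varphi\mapsto\kappa\varphi$, and stop.
2. *$\kappa$ is bijective and $R\neq R'$.* Open slot $R$, read $\varphi_i$, and leave the slot empty. Open the later slot $R'$, write $\kappa\varphi_i$, and stop.
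3. *$\kappa$ is not surjective.* Using only $\kappa$, choose a set $B$ with $\kappa(R)\subseteq B\subset R'$ and $|B|=|R'|-1$, as well as a bijective $M$-map $\varphi'_i$ from the representative of $B$ onto $B$. Open slots $R$ and $R'$, reading $\varphi_i$ from $R$ and writing $\varphi'_i$ to $R'$. If $R\ne R'$, leave $R$ empty. Continue with the $M$-map $(\varphi'_i)^{-1}\kappa\varphi_i$, which preserves (3).

All other slots are kept. In case 3, the written content does not depend on $\varphi_i$, so the relative order of $R$ and $R'$ is irrelevant, and they may coincide. The execution therefore obeys Definition 4.

By (3), the final configuration is valid and encodes the image of the old state under $s$. Under the additional assumption on $M$, the map $\kappa$ in case 1 is the identity, so the slot can be kept. ∎

### 3.3 Simulation at Gain One

Our first tool rescales individual neurons by duplicating them. Diagonal scalings of $W$ are familiar from the echo state criterion of Buehner and Young (2006).

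**Lemma 5.** *Let $W$ be the recurrent matrix of a network, and let $\Lambda$ be a diagonal matrix with positive rational entries $\lambda_i$. There is a network of gain $\Vert\Lambda W\Lambda^{-1}\Vert$ whose state always consists of copies of the original neurons.*

*Proof.* Choose positive integers $N_i$ proportional to $\lambda_i^2$. Replace neuron $i$ by $N_i$ copies with the same input weights, bias, and initial value. Connect each copy of $j$ to each copy of $i$ with weight $w_{ij}/N_j$. Then every copy behaves like its original.

The new recurrent matrix is $E\Lambda W\Lambda^{-1}E^\top$, where column $i$ of $E$ is the indicator vector of the copies of $i$, divided by $\sqrt{N_i}$. These columns are orthonormal, which gives the claimed gain. ∎

**Definition 5 (Circuit).** A *circuit* is a composition of affine maps, whose linear parts have norm at most one, and of *activation layers*. An activation layer applies to each coordinate, or *wire*, either the identity or a map $z\mapsto\lambda\sigma(z/\lambda)$. The rational scale $\lambda>0$ may depend on the wire. The *depth* is the number of activation layers.

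Circuits can be composed in series and in parallel, and they can create constant wires or drop wires. If $\Phi$ is a circuit and $\lambda>0$ is rational, then the *rescaled* map $v\mapsto\lambda\Phi(v/\lambda)$ is a circuit of the same depth.

**Lemma 6.**

*a) (Lookup) Let $G$ be a function from a finite subset of $\mathbb R^p$ to $\mathbb R^q$. For all sufficiently small $\beta>0$, a circuit of depth one computes $\beta G$.*

*b) (Cell) If $\sigma$ has type at least 1, there are a circuit $\Phi$ and control vectors $c_{\rm keep},c_0,c_1$ such that, for $v\in\{0,1\}$,*

$$\Phi(v,c_{\rm keep})=(v,0),\qquad\Phi(v,c_0)=\Big(0,\frac v4\Big),\qquad\Phi(v,c_1)=\Big(1,\frac{1-v}4\Big).$$

*c) (Swap) If $\sigma$ has type 2, there is a circuit with one control wire that maps $(v_1,v_2)\in\{0,1\}^2$ to itself under one control value and to $(v_2,v_1)$ under another.*

The cell either holds a bit without loss, or overwrites it and emits a weaker signal that reveals the old value.

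*Proof.* a) By interpolation, $G(v)=A\sigma(Bv+c)$. Choose a rational $\lambda>0$ with $\lambda\Vert B\Vert\le1$. Apply $v\mapsto\lambda(Bv+c)$, then the activation at scale $\lambda$, and then the matrix $\beta A/\lambda$. This matrix has norm at most one for small $\beta$.

b) Take a maximal interval on which $\sigma$ has slope $+1$, or one on which it has slope $-1$. It has an endpoint because $\sigma$ is not affine. By shifting, changing signs, and rescaling, a circuit can therefore apply a 1-Lipschitz function $\tilde\sigma$ that equals the identity on $[0,4]$ but on no interval $[z,0]$ with $z<0$. Consequently,

$$\psi(z)=\frac{\tilde\sigma(z/\sqrt2)}{\sqrt2}-\frac z2$$

is continuous, vanishes on $[0,4]$, and is positive for $z<0$.

For a unit vector $e\in\mathbb R^2$, consider the following *push*, which acts on a point $p\in\mathbb R^2$ and uses one control wire $c$:

$$p\mapsto p+\psi(\langle e,p\rangle-c)\,e. \tag{4}$$

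This is a circuit. Indeed, with $r=\langle e,p\rangle$, we map $(r,c)$ orthogonally to $(r+c,r-c)/\sqrt2$, apply $\tilde\sigma$ to the second wire, and add both wires with weights $1/\sqrt2$. The result is $r+\psi(r-c)$. The component of $p$ orthogonal to $e$ is passed on unchanged. With the *idle* control $c=-2$, the push fixes all points of norm at most two.

We now use pushes to move the point $(1,0)$ along the path

$$(1,0)\to(1/2,1/3)\to(0,1/4)$$

while fixing the origin. Let $e$ be the direction of one of the two segments. Then $\langle e,p\rangle<0$ at the end of the segment, and hence on the whole segment. By compactness, $\psi(\langle e,p\rangle)\ge\mu$ on the segment for some $\mu>0$.

Any control $c\in[\langle e,p\rangle,0]$ fixes the origin, since $-c\in[0,1]$. By the intermediate value theorem, such a control can advance $p$ by any chosen amount in $[0,\mu]$. So finitely many pushes, each with its own control wire, traverse the path exactly.

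The circuit $\Phi$ starts from $p=(v,0)$ and applies this sequence of pushes. It then applies a second copy of the sequence, conjugated by the reflection $(p_1,p_2)\mapsto(1-p_1,p_2)$. Under $c_0$ only the first sequence is active, under $c_1$ only the second, and under $c_{\rm keep}$ neither. Inactive pushes receive the idle control. This yields the stated values.

c) After rescaling, the activation has slope $+1$ on some interval $[a-1,a+1]$ and slope $-1$ on some interval $[a'-1,a'+1]$. Map $(v_1,v_2)$ orthogonally to $(v_1+v_2)/\sqrt2$ and $v=(v_1-v_2)/\sqrt2$. The circuit

$$(v,c)\mapsto\frac1{\sqrt2}\left[\sigma\Big(\frac{c+v}{\sqrt2}\Big)-\sigma\Big(\frac{c-v}{\sqrt2}\Big)\right]$$

returns $v$ for $c=\sqrt2a$ and $-v$ for $c=\sqrt2a'$. Undoing the first orthogonal map gives the claim. ∎

Every lookup weakens the signal. A slot machine can tolerate this, because later slots can be stored at smaller amplitudes.

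**Lemma 7.** *Let a slot machine track $M$. Assume that $\sigma$ has type 2, or that $\sigma$ has type 1 and the machine never permutes. Then there are amplitudes $\varepsilon_i>0$ and a circuit that maps $(\operatorname{code}(a),e_s)$ to $\operatorname{code}(s\cdot a)$ for all valid $a$ and all $s\in M$. Here, $e_s$ is the one-hot code of $s$, and $\operatorname{code}(a)$ represents slot $i$ by $\varepsilon_i$ times the one-hot code of its content.*

*Proof.* We process the slots in order. Before slot $i$, a group of *record* wires holds an injective encoding of the command and the contents read so far. The initial record is $e_s$.

Equip each wire of slot $i$ with a cell. If permutations are needed, add a fixed sequence of swaps such that every permutation of these wires is the product of a subsequence. The record determines the action at slot $i$, and hence the controls of all these cells and swaps.

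By Lemma 6a), for some small rational $\varepsilon_i>0$, a circuit maps the record to $\varepsilon_i$ times the pair consisting of the controls and the record itself. This defines $\varepsilon_i$ in terms of the earlier amplitudes only. Now apply the cells and swaps, rescaled by $\varepsilon_i$, while all other slots pass through unchanged. Slot $i$ receives its correct new content at amplitude exactly $\varepsilon_i$.

The second outputs of the cells vanish unless the slot was opened, and in that case they identify its old content. Appending them to the copy of the record restores the invariant. After the last slot, we drop the record. ∎

A recurrent network applies only one activation layer per letter. We obtain the necessary depth by processing each block of letters while the next one arrives.

**Theorem 2.** *If $\sigma$ has type 1, every quasi-aperiodic task is solved by a network of gain at most one. If $\sigma$ has type 2, the same holds for every regular task. In both cases, the network has finitely many reachable states.*

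*Proof.* Consider the minimal machine. The sets $S_t$ are the powers of $S_1$ in a finite semigroup, so some $S_t$ is idempotent. Then $S_{kt}=S_t$ for all $k\ge1$, and $M=S_t\cup\{\mathrm{id}\}$ is a monoid.

If some $s\in S_t$ permutes a subset nontrivially, its high powers form a nontrivial group inside $S_t$. This cannot happen for a quasi-aperiodic task. In both cases of the theorem, Lemmas 4 and 7 thus provide a circuit that tracks $M$. Let $D$ be its depth, and let $\tau\ge D+2$ be a multiple of $t$.

*One round.* For $y\in\Sigma^\tau$, let $\vec y$ be the concatenation of its one-hot letters. We also allow a blank block, with $\vec y=0$ and $\delta_y=\mathrm{id}$. By Lemma 6a) and rescaling, a circuit of depth one maps $\alpha\vec y$ to $e_{\delta_y}$ for some $\alpha>0$. Follow it by the tracking circuit, and pad with identity layers to depth $\tau$.

In parallel, carry a marker wire $\mu\in\{0,1\}$ and $\tau$ groups of buffer wires that start at zero. Just before layer $j$, add $\alpha$ times the current letter to group $j$. If the letters arriving during these $\tau$ layers form the block $y'$, the round computes

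$$(\operatorname{code}(a),\ \alpha\vec y,\ \mu)\ \mapsto\ (\operatorname{code}(\delta_y\cdot a),\ \alpha\vec y\,',\ \mu).$$

Only finitely many values occur on each wire. We can therefore replace every identity by a rescaled activation that operates inside an interval of slope $\pm1$, and absorb the shifts and signs into the adjacent affine maps.

*The ring.* Turn the $\tau$ activation layers into layers of neurons, and connect the last one to the first. The recurrent matrix $\tilde W$ is block cyclic with blocks of norm at most one, so $\Vert\tilde W\Vert\le1$. Let $\Lambda$ be the diagonal matrix of the scales of the neurons. Dividing each neuron by its scale yields an ordinary network with recurrent matrix $\Lambda^{-1}\tilde W\Lambda$. By Lemma 5, we can give it gain at most one.

The ring carries $\tau$ independent threads, each of which advances by one layer per letter. The main thread starts in layer $\tau$, with a configuration that encodes $q_0$, the blank block, and $\mu=1$. For $j<\tau$, initialize layer $j$ with the values that such a thread would have after $j$ arbitrary fixed letters, but with $\mu=0$. All threads then take only the finitely many values considered above.

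*The output.* The marker locates the main thread. Its wires determine the configuration at the end of the current round, because that configuration does not depend on further input. This configuration encodes the machine state at the start of the current block, and the buffer holds the letters since then. So the network state determines the current machine state. As the reachable set is finite, interpolation provides $g$. ∎

### 3.4 Simulation at Other Gains

Above gain one, no interval of slope $\pm1$ is needed. The cost of a transition can instead be spread over a long delay line.

**Theorem 3.** *For every $C>0$, each definite task is solved by a network of gain at most $C$. For every $C>1$, the same holds for each regular task. In both cases, the network has finitely many reachable states.*

*Proof.* Fix $c>1$. Since the Lipschitz constant of $\sigma$ is one, there are $z_0,z_1$ with $|z_1-z_0|<c\,|\sigma(z_1)-\sigma(z_0)|$. A *bit neuron* represents $i\in\{0,1\}$ by the value $\sigma(z_i)$. It can pass its bit exactly to another bit neuron through a weight of magnitude below $c$.

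A shift register of bit neurons stores the one-hot codes of the last $\tau$ letters, with zeros for times $t\le0$. For large $\tau$, this solves any given definite task. The register has no cycles, so scales that increase rapidly toward the input make $\Vert\Lambda W\Lambda^{-1}\Vert$ arbitrarily small. Lemma 5 yields the first claim.

Now let $1<c<C$, and consider a Moore machine with state sequence $q_t$, where $q_t=q_0$ for $t\le0$. Let $s_t$ be the map induced by the last $\tau$ letters, or by all letters if $t<\tau$, so that $q_t=s_t(q_{t-\tau})$. We add three components to the register:

- A layer $Z$ reads the register. At time $t$, the one-hot code of $s_{t-1}$ is a linear function of $Z$.
- A layer $Y$ reads $Z$ and the last layer of the delay line below. At time $t$, the one-hot code of $q_{t-2}$ is a linear function of $Y$.
- A delay line of $\tau-1$ layers of bit neurons is fed by $Y$. At time $t$, its layer $j$ holds the one-hot code of $q_{t-2-j}$.

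Both $Z$ and $Y$ exist by interpolation. For $Y$, we interpolate the map $(s,q)\mapsto s(q)$ on the one-hot codes of all maps $s:Q\to Q$ and all states $q$. This function does not depend on $\tau$. We initialize all layers as if the input had always been zero and the state had always been $q_0$.

All cycles of this network run through $Y$ and the delay line. Of the $\tau$ weight blocks on this ring, two have norm at most some $B\geq 1$ that is independent of $\tau$, and the others have norm at most $c$. With one scale per layer, we can equalize these bounds to $(B^2c^{\tau-2})^{1/\tau}$, which is below $C$ for large $\tau$.

Rapidly increasing scales on $Z$ and the register make all remaining blocks negligible. Since the inequality is strict, the scales can be chosen rational, and Lemma 5 applies. Finally, $q_t$ is determined by $q_{t-2}$ and the last two letters, so interpolation provides $g$. ∎

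### 3.5 Computational Power

We can now state the classification.

**Theorem 4.** *Let $\sigma$ be a non-affine activation with Lipschitz constant one. Consider networks with bounded reachable states and a continuous output function.*

*a) For $0<C<1$, networks of gain at most $C$ solve exactly the definite tasks.*

*b) Networks of gain at most one solve exactly*

- *the definite tasks, if $\sigma$ has type 0,*
- *the quasi-aperiodic tasks, if $\sigma$ has type 1,*
- *the regular tasks, if $\sigma$ has type 2.*

*c) For $C>1$, networks of gain at most $C$ solve every regular task.*

*d) ReLU networks with an orthogonal recurrent matrix solve exactly the quasi-aperiodic tasks. In particular, their languages are exactly the regular languages in AC⁰.*

*Proof.* If the gain is below one, every $f_x$ strictly decreases distances. The same holds at gain one for type 0, because then $|\sigma(z)-\sigma(z')|<|z-z'|$ for $z\ne z'$. So Lemma 1b) and Theorem 3 prove a) and the first case of b).

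The second case follows from Lemma 2 and Theorems 1 and 2. The third follows from Lemma 1a) and Theorem 2. Part c) is contained in Theorem 3.

For d), the upper bound follows from b). For the converse, take the network from Theorem 2 and, as in Emami et al. (2019), replace $W$ by the orthogonal matrix

$$\begin{pmatrix}W&(I-WW^\top)^{1/2}\\(I-W^\top W)^{1/2}&-W^\top\end{pmatrix}.$$

Start the added neurons at zero and give them a sufficiently negative bias. Since the original states are bounded, the added neurons stay at zero and the original dynamics are unchanged. ∎

## 4 Examples and Discussion

### 4.1 Example Tasks

**The language $ab^*$.** This language is star-free but not definite. By Theorem 4, an orthogonal ReLU network recognizes it, whereas no tanh network of gain one does.

**Latch.** In the latch benchmark of Paaßen et al. (2022), the output toggles at each input pulse. With at most three pulses, as in the benchmark, a saturating counter suffices, which is quasi-aperiodic. With arbitrarily many pulses, the task is parity. The two letters then induce a nontrivial group, so no monotone activation solves the task at gain one, regardless of the number of neurons. By contrast, the single neuron $h_t=|h_{t-1}-\xi_t|$ solves it, where $\xi_t\in\{0,1\}$ marks the pulses.

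**General Moore machines.** Reservoir memory machines simulate every Moore machine on top of a contractive reservoir (Paaßen et al., 2022). For monotone activations, their memory thus provides something that raising the gain to one cannot provide.

### 4.2 Role of the Assumptions

**Bounded states.** The ReLU neuron $h_t=\max\{0,h_{t-1}+\xi_t\}$ counts pulses, and a cosine output extracts their parity. So we need some restriction on either the states or the output function. The appendix shows that a piecewise affine output is enough for ReLU.

**Euclidean norm.** With $r=h_1+h_2-\xi$, the update $h\mapsto(\max\{0,r\},\max\{0,-r\})$ is nonexpansive in the $\ell_1$ norm, and $h_1+h_2$ tracks parity. Our classification therefore does not extend to arbitrary norms.

**Nonlinear output.** In all our constructions, an output function with one hidden layer suffices. A linear score with a positive margin does not always suffice. Apply Lemma 3 with empty $u$, $y_0=a$, $y_1=b$, and $J=2$. It gives four words on which a linear score is almost additive in the first and the last letter. So no rigid network can decide in this way whether these two letters are equal, although that language is star-free.

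**Echo state property.** In the minimal machine of a regular task that is not definite, two states stay distinct along some infinite input. Distinct states are separated by suffixes of bounded length, so the corresponding network states stay a fixed distance apart, at any gain. A network for such a task must therefore give up the echo state property on some inputs, as the reservoir memory machine does.

## 5 Conclusion

We determined the computational power of recurrent networks with bounded states at spectral norm one, for every non-affine activation with Lipschitz constant one. Reaching this edge adds nothing for tanh. It yields exactly the regular languages in AC⁰ for ReLU, and all regular languages for the absolute value. Any larger norm bound suffices for all regular languages with each of these activations.

These results concern what networks can represent in exact arithmetic. Our networks are designed for the task, may be very large, and may separate their states by very small margins. It remains open how size and margin must grow with the number of machine states, and which of these tasks random or trained reservoirs can reach.

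## Appendix A: Nonexpansive State Maps and Unbounded States

Paaßen et al. (2022) define $C$ as a Lipschitz constant of the state map, which can be smaller than $\Vert W\Vert$. For the three standard activations, this does not change the classification at $C=1$.

**Theorem 5.**

*a) Nonexpansive networks solve exactly the definite tasks for tanh, exactly the quasi-aperiodic tasks for ReLU, and exactly the regular tasks for the absolute value.*

*b) Consider a nonexpansive ReLU network, whose states may be unbounded. Let $g$ be continuous and affine on each of finitely many polyhedra that cover $\mathbb R^n$. If $F(w)=g(h(w))$ is a regular task, then $F$ is quasi-aperiodic.*

*Proof.* a) The networks of Theorem 4b) are nonexpansive, so only the upper bounds remain. For the absolute value, we use Lemma 1a).

For tanh, suppose that $f_x$ preserves the distance between two distinct points. By strict convexity of the Euclidean norm, $f_x$ is then affine on the segment between them. Since tanh is not affine on any interval, every coordinate of $f_x$ is constant on this segment, a contradiction. Hence Lemma 1b) applies.

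For ReLU, we show that every nonexpansive network is rigid, without assuming bounded states. The claim then follows from Theorem 1.

Consider a generic pair of states. Along the segment between them, $f_x$ has Jacobian $D(r)W$ at all but finitely many points $r\in[0,1]$. Here, $D(r)$ is diagonal with entries in $\{0,1\}$, and $\Vert D(r)W\Vert\le1$. Set

$$D=\int_0^1D(r)\,dr,\qquad G=W^\top DW=\int_0^1(D(r)W)^\top D(r)W\,dr .$$

Then $0\preceq G\preceq I$ and $d_1=DWd_0$. Thus $W^\top d_1=Gd_0$, and $D^2\preceq D$ gives $\Vert d_1\Vert^2\le d_0^\top Gd_0$. We obtain

$$\Vert d_0-W^\top d_1\Vert^2=d_0^\top(I-G)^2d_0\le d_0^\top(I-G)d_0\le\Vert d_0\Vert^2-\Vert d_1\Vert^2 . \tag{5}$$

By continuity, the inequality between the outer terms holds for all pairs of states.

Let $V=W^\top$, and assume $\Vert d_0\Vert^2-\Vert d_{n+1}\Vert^2\le\theta$. Applying (5) at each step yields

$$d_0=V^{n+1}d_{n+1}+O(\sqrt\theta),\qquad d_1=V^nd_{n+1}+O(\sqrt\theta),$$

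with constants that depend only on $W$. The $n\times n$ matrices $V^n$ and $V^{n+1}$ have the same kernel, so there is a matrix $P$ with $PV^{n+1}=V^n$. Hence $d_1-Pd_0=O(\sqrt\theta)$, and the network is rigid.

b) Suppose that $F$ is not quasi-aperiodic. Choose $u$, $y_0$, $y_1$, and $p_0,\dots,p_{k-1}$ as in the proof of Theorem 1, and let the suffix $v$ distinguish $p_0$ from $p_1$. Let $g_v(h)$ be the output after reading $v$ from the state $h$.

The function $g_v$ is continuous and piecewise affine with finitely many pieces, and hence Lipschitz. Moreover, there are affine functions $\ell_1,\dots,\ell_N$ whose signs determine the element of $\Gamma$ nearest to $g_v(h)$. They describe the boundaries of the pieces and, on each piece, the relevant half-integer level sets.

Apply Lemma 3 with $\eta$ so small that $g_v(A(\omega))$ lies within $1/4$ of $F(w(\omega)v)$ for all $\omega$. Among the $J$ coordinates of $\omega$, at least $J/3^N$ agree, for every $i$, on whether switching them on increases, decreases, or preserves $\ell_i(A(\omega))$.

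Starting from $\omega=0$, switch these coordinates on one after another. Each $\ell_i(A(\omega))$ is monotone along this path, so $F(w(\omega)v)$ changes at most $2N$ times. By (2), however, each switch advances the machine state after $w(\omega)$ by one position on the cycle. It thus passes from $p_0$ to $p_1$ at least $\lfloor J/(3^Nk)\rfloor$ times, and the output changes each time. For large $J$, this is a contradiction. ∎
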